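\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\imag}{\mathbf i}

\begin{document}

\title{The impossibility of almost sure mixing detection from a single path of an infinitely divisible process}
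\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Magdziarz--Weron methodology reads mixing off one path of an ergodic infinitely divisible process through an iterated limit, first in the sample size and then in the lag. We prove that no statistic can replace this iterated limit by a single almost sure limit. If a sequence of statistics tends to zero almost surely for every mixing infinitely divisible process, then it also does so for an ergodic infinitely divisible process that is rigid, and hence not mixing. The obstruction already occurs among integer-valued Poisson superpositions with an exponential moment. It carries over to fractional Brownian motion, of any diffusion exponent, observed with noise of fluctuating variance. For the Poisson superpositions, seven independent paths do suffice. For ergodic binary processes no bounded number of paths suffices, although one path is enough for weak mixing, the Kolmogorov property and the Bernoulli property.
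\end{abstract}

\section{Introduction}

A strictly stationary sequence $Y=\{Y_n\}_{n\in\bbZ}$, with shift $S$, is called \emph{mixing} when $\bbP(A\cap S^{-n}B)\to\bbP(A)\bbP(B)$ for all events $A,B$ determined by $Y$. For infinitely divisible (ID) sequences, one function decides this. Put
$$
E(n)=\bbE e^{\imag(Y_n-Y_0)}-|\bbE e^{\imag Y_0}|^2 .
$$
Provided the L\'evy measure of $Y_0$ does not charge $2\pi\bbZ$, mixing is equivalent to $E(n)\to0$ \cite{maruyama,rz96}. Magdziarz and Weron \cite{mw} turned this fact into a method for anomalous diffusion data, where $Y$ is the sequence of increments of a particle path. The single-path version of their statistic is
\begin{equation}\label{e:Ehat}
\widehat E_N(n)=\frac1{N-n+1}\sum_{k=0}^{N-n}e^{\imag(Y_{k+n}-Y_k)}-\Big|\frac1{N+1}\sum_{k=0}^Ne^{\imag Y_k}\Big|^2 .
\end{equation}
When such a process $Y$ is ergodic, the ergodic theorem gives
\begin{equation}\label{e:iterated}
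Y\text{ is mixing}\quad\Longleftrightarrow\quad\lim_{n\to\infty}\,\lim_{N\to\infty}\widehat E_N(n)=0\quad\text{a.s.}
\end{equation}

An experiment cannot complete the inner limit before it starts the outer one. Zhang and Didier \cite{zd} obtained the limit law of $\widehat E_N(n)$ for a fixed lag $n$ and Gaussian processes with hyperbolically decaying covariances. They left open the joint limit $n,N\to\infty$ and the case of non-Gaussian ID processes. A more basic question underlies both problems. Is there \emph{any} sequence of statistics $T_N=T_N(Y_0,\dots,Y_N)$ such that, for ergodic ID processes,
\begin{equation}\label{e:single}
Y\text{ is mixing}\quad\Longleftrightarrow\quad\lim_{N\to\infty}T_N=0\quad\text{a.s.?}
\end{equation}
This asks for little. No error probability or rate is prescribed. The lags may be chosen from the data, and $T_N$ need not resemble \eqref{e:Ehat}. When mixing fails, $T_N$ has to leave a neighborhood of zero only infinitely often, at times as sparse as one likes.

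We prove that the answer is no (Theorem \ref{t:main}). A statistic that tends to zero a.s.\ for all mixing ID processes also tends to zero a.s.\ for some ergodic ID process with $\limsup_n|E(n)|=E(0)>0$, which is the largest possible departure from mixing. Only integer-valued Poisson superpositions with $\bbE e^{Y_0}<\infty$ are needed. As a consequence, \eqref{e:single} is also unattainable for fractional Brownian motion (fBm) observed with noise of fluctuating variance, whatever the diffusion exponent (Corollary \ref{c:fbm}).

Table \ref{table} places this theorem among our other results. For the same Poisson superpositions, seven independent paths remove the obstruction. For general ergodic binary processes, mixing can be detected if and only if the number of paths grows without bound. The neighbors of mixing in the classical hierarchy
$$
\text{Bernoulli}\ \Rightarrow\ \text{Kolmogorov}\ \Rightarrow\ \text{mixing}\ \Rightarrow\ \text{weak mixing}
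$$
behave differently: each of them can be detected from one path of an ergodic binary process.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllll}
\toprule
ergodic class & property & paths & detectable & result\\
\midrule
Poisson superpositions & mixing & 1 & no & Theorem \ref{t:main}\\
noisy fBm \eqref{e:model} & mixing & 1 & no & Corollary \ref{c:fbm}\\
Poisson superpositions & mixing & 7 & yes & Theorem \ref{t:seven}\\
binary & mixing & bounded & no & Theorem \ref{t:binary}\\
binary & mixing & unbounded & yes & Theorem \ref{t:binary}\\
binary & other three properties & 1 & yes & Proposition \ref{p:hierarchy}\\
\bottomrule
\end{tabular}
\caption{Almost sure detection, in the sense of Definition \ref{d:detect}.}\label{table}
\end{table}

The closest earlier results are those of Ornstein and Weiss \cite{ow07} and Gutman and Hochman \cite{gh}. For finite-valued ergodic processes, they show that the only isomorphism invariants that can be consistently estimated are functions of entropy. There the statistic must converge for every process, and the conclusion applies equally to all four properties above. Since three of the four are detectable in our sense, a different mechanism is needed here, and it has to operate inside the ID class. Consistent tests and their limitations are studied in \cite{dp} for independent data and in \cite{nobel,ryabko,loh,yao} for ergodic processes. On the positive side, Hannan \cite{hannan} proved convergence of sample autocovariances, uniformly in the lag, for purely nondeterministic ergodic processes. Khaleghi and Lugosi \cite{kl} estimate sums of $\alpha$- and $\beta$-mixing coefficients, which concern stronger notions of mixing.

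Our proofs borrow two known ideas. The first is that an ergodic process can imitate a nonergodic mixture for a long time, a standard device in this area (see \cite{ryabko,loh}). The second, due to Tikhonov \cite{tikhonov}, is that mixing systems form a complete metric space when correlations are compared uniformly over all lags. The main new step is Proposition \ref{p:split}. It approximates a mixing ID law, uniformly in the lag, by a mixture of ID laws most of which are nearly rigid, in such a way that the mixture is again ID.

Section \ref{s:background} contains the definitions. The results are stated and discussed in Section \ref{s:main}, and Section \ref{s:conclusion} lists open problems. Auxiliary lemmas are collected in Appendix \ref{s:aux}, and the results are proved in Appendix \ref{s:proofs}.

\section{Background}\label{s:background}

We need a notion of detection, a class of ID processes, and two metrics on that class. Throughout, $\bbN_0=\{0,1,2,\dots\}$.

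\subsection{Almost sure detection}

A \emph{sequence of statistics} consists of measurable real functions $T_N=T_N(Y_0,\dots,Y_N,\omega)$. Here $\omega$ is an optional randomization, independent of the data and with a fixed law. When $r$ paths are allowed, $T_N$ may depend on the values at times $0,\dots,N$ of $r$ independent copies of $Y$.

\begin{definition}\label{d:detect}
The sequence $\{T_N\}$ \emph{detects} a property within a class of stationary laws if $T_N\to0$ a.s.\ under each law in the class that has the property, and $\limsup_N|T_N|>0$ a.s.\ under each law in the class that does not.
\end{definition}

A property that is undetectable within a class is undetectable within every larger class.

\begin{example}
Each of the following would detect mixing for the ID processes in \eqref{e:iterated}:
\begin{itemize}
\item[$(i)$] a sequence of tests that a.s.\ rejects finitely often under mixing and infinitely often otherwise;
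\item[$(ii)$] a strongly consistent estimator of $\limsup_n|E(n)|$;
\item[$(iii)$] sets of lags $\Lambda_N$, possibly data-driven, for which $\max_{n\in\Lambda_N}|\widehat E_N(n)|\to0$ a.s.\ under mixing and with probability zero otherwise.
\end{itemize}
\end{example}

\begin{definition}
An integer-valued stationary process is \emph{rigid} if $Y_0$ is not constant and $\bbP(Y_{n_j}\ne Y_0)\to0$ along some sequence $n_j\to\infty$.
\end{definition}

A rigid process is not mixing. Indeed $E(n_j)\to E(0)>0$, and $|E(n)|\le E(0)$ holds for every stationary process.

\subsection{Poisson superpositions}

Let $\cQ$ be the set of shift-invariant measures $Q$ on $\bbN_0^\bbZ\setminus\{0\}$ such that $\int_{\{x_0\ne0\}}e^{x_0}\,Q(dx)<\infty$.

\begin{definition}
Let $Q\in\cQ$ and let $\Pi$ be a Poisson point process with intensity $Q$. The \emph{Poisson superposition} with L\'evy measure $Q$ is the process
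$$
Y_n=\sum_{x\in\Pi}x_n,\qquad n\in\bbZ .
$$
Its law is denoted by $\bbP_Q$.
\end{definition}

This process is stationary and satisfies $\bbE_Qe^{Y_0}<\infty$. It is ID because $\bbP_{Q+R}=\bbP_Q*\bbP_R$ (see \cite{maruyama,roy} for the general theory). The L\'evy measure of $Y_0$ lives on the positive integers, so \eqref{e:iterated} applies whenever $\bbP_Q$ is ergodic. Dependence is conveniently measured by
$$
a_Q(n)=Q(x_0\ne0,\ x_n\ne0),\qquad A_M(Q)=\frac1M\sum_{n=0}^{M-1}a_Q(n).
$$
By Lemma \ref{l:ergodic}, $\bbP_Q$ is mixing exactly when $Q$ belongs to
$$
\cM=\{Q\in\cQ:\ a_Q(n)\to0\}.
$$
We say that $Q$ has \emph{finite range} if $a_Q(n)=0$ for all large $n$.

\begin{example}
Suppose particles enter an observation volume according to a Poisson stream and stay for i.i.d.\ times of finite mean. The number of particles present is a mixing Poisson superposition. It has finite range if the sojourn times are bounded.
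\end{example}

\subsection{Two metrics}

Let $Q_M$ be the finite measure induced by $(x_0,\dots,x_{M-1})$ on the nonzero words $w\in\bbN_0^M$. For elements of $\cQ$ and their differences, put
$$
\|Q\|_M=\sum_{w\ne0}e^{\max_iw_i}\,|Q_M(w)| .
$$
These seminorms increase with $M$. For $Q\in\cQ$ we have $\|Q\|_M\le M\|Q\|_1$ and $a_Q(n)\le a_Q(0)\le\|Q\|_1$. Define
$$
\rho(Q,R)=\sum_{M\ge1}2^{-M}\min\{1,\|Q-R\|_M\},\qquad d(Q,R)=\rho(Q,R)+\sup_{n\ge0}|a_Q(n)-a_R(n)| .
$$
We equip $\cQ$ with $\rho$ and $\cM$ with the stronger metric $d$. Both spaces are complete (Lemma \ref{l:topology}). The metric $d$ is our analogue of Tikhonov's metric.

A function of one or several paths is \emph{local} if it is bounded and depends on finitely many coordinates. It is \emph{admissible} if it is the increasing limit of nonnegative local functions. The basic example is
\begin{equation}\label{e:phi}
\varphi_m(y)=\bbE_\omega\sup_{N\ge m}\min\{1,|T_N(y_0,\dots,y_N,\omega)|\}.
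\end{equation}

\section{Main results}\label{s:main}

\subsection{A single path}

The following theorem is our main result. Its first part shows that mixing cannot be detected. Its second part shows that the failure of mixing cannot be detected either.

\begin{theorem}\label{t:main}
Let $\{T_N\}$ be any sequence of statistics of a single path.
\begin{itemize}
\item[$(i)$] Suppose $T_N\to0$ $\bbP_Q$-a.s.\ for every $Q\in\cM$. Then there is $Q\in\cQ$ such that $\bbP_Q$ is ergodic and rigid, and yet $T_N\to0$ $\bbP_Q$-a.s. The set of such $Q$ is dense in $\cQ$.
\item[$(ii)$] Suppose $\limsup_N|T_N|>0$ $\bbP_Q$-a.s.\ for every $Q\in\cM$. Then there is $Q\in\cQ$ such that $\bbP_Q$ is ergodic and not mixing, and $\bbP_Q(\limsup_N|T_N|>0)\ge1/2$.
\end{itemize}
In particular, neither mixing nor its negation can be detected from one path within the ergodic Poisson superpositions, or within the class of all ergodic ID processes.
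\end{theorem}

Applied to $1/(1+|T_N|)$, part $(ii)$ also excludes a statistic that a.s.\ diverges for the nonmixing processes and a.s.\ does not diverge for the mixing ones.

The theorem transfers to anomalous diffusion. Fix $0<\alpha<2$. Let $B_H$ be a standard fBm with $H=\alpha/2$, let $\{\xi_t\}$ be i.i.d.\ standard normal variables, and let $Y$ be an ergodic Poisson superposition, the three being independent. Consider the observed positions and their increments
\begin{equation}\label{e:model}
\mathcal X(t)=B_H(t)+\sqrt{Y_t}\,\xi_t,\qquad X_t=\mathcal X(t+1)-\mathcal X(t),\qquad t\in\bbZ .
\end{equation}
This is fBm with a localization error whose variance fluctuates. Its mean squared displacement is $t^\alpha+2\bbE Y_0$ for $t\ge1$.

\begin{corollary}\label{c:fbm}
The processes $X$ in \eqref{e:model} are stationary, symmetric, ergodic and ID, with finite moments of all orders. For each fixed $\alpha\in(0,2)$, a sequence of statistics of one path of $X$ that tends to zero a.s.\ for all the mixing processes in this family also tends to zero a.s.\ for a nonmixing one.
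\end{corollary}

Theorem \ref{t:main}$(i)$ rests on Proposition \ref{p:split} below, whose idea is as follows. Divide a L\'evy measure of finite range into $\lambda$ equal parts, with $\lambda$ large. Make each part repeat itself for a long time, with a period drawn at random from a large set of primes. Given the periods, the sum is an ID process that nearly returns to its initial value at the product of those primes. However, any one lag within the repetition time is close to multiples of only a small fraction of the available primes. The averaged law therefore has small correlations at \emph{every} large lag. If the number of parts is Poisson with mean $\lambda$, the averaged law is itself ID, and it is a limit of mixing ID laws that are $d$-close to the original one. A statistic that is small for all those mixing laws must then be small for one of the nearly rigid laws.

The argument has to be repeated infinitely often, and each round requires a perturbation of the previous one. Perturbing the nearly rigid laws one by one would destroy the infinite divisibility of their average. We therefore keep track of the independent summands and perturb those.

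\begin{definition}
Let $\Psi:\cQ\to[0,\infty]$ and let $U\subseteq\cQ$ be open. We say that \emph{$\Psi\le s$ robustly in $U$} if there are $k\ge1$ and a nonempty open set $V\subseteq\cM^k$ such that
$$
Q_1+\dots+Q_k\in U\quad\text{and}\quad\Psi(Q_1+\dots+Q_k)\le s\qquad\text{for all }(Q_1,\dots,Q_k)\in V .
$$
\end{definition}

Near rigidity is expressed by the open sets
$$
\cR_\eta=\{Q\in\cQ:\ Q(x_n\ne x_0)<\eta\text{ for some }n>1/\eta\}.
$$

\begin{proposition}\label{p:split}
Let $\Psi(Q)=\bbE_Q\psi(Y)$ with $\psi$ admissible, and let $0\le s<\infty$ and $0<\eta<1$. If $\Psi\le s$ robustly in $U$, then $\Psi\le s/(1-\eta)$ robustly in $U\cap\cR_\eta$.
\end{proposition}

\begin{remark}\label{r:prob}
Almost sure convergence is essential in Theorem \ref{t:main}. For the ergodic ID processes in \eqref{e:iterated}, mixing is equivalent to $\widehat E_{2n}(n)\to0$ \emph{in probability}. One direction follows from $\bbE\widehat E_{2n}(n)=E(n)+o(1)$. For the other, put $W_k=e^{\imag(Y_{k+n}-Y_k)}-|\bbE e^{\imag Y_0}|^2$. Cutting the sum into blocks of length $M$ gives
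$$
\Big\|\frac1{n+1}\sum_{k=0}^nW_k\Big\|_{L^2}\le\Big\|\frac1M\sum_{k<M}W_k\Big\|_{L^2}+\frac{2M}n .
$$
Under mixing, the right side converges as $n\to\infty$ to the corresponding norm for two independent copies of $Y$. That norm tends to zero as $M\to\infty$, since the pair of copies is ergodic. Convergence in probability, however, is a property of the ensemble, and it is not an event that one path can exhibit.
\end{remark}

\subsection{Several paths}

For Poisson superpositions, the obstruction disappears once a few independent paths are available.

\begin{theorem}\label{t:seven}
Within the ergodic laws $\bbP_Q$, $Q\in\cQ$, mixing can be detected from seven independent paths.
\end{theorem}

The procedure is explicit. To examine lag $n$, wait until the sample means of six paths agree to within $2^{-n}$, and then measure the dependence at lag $n$ on the seventh path. We do not claim that seven is optimal.

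Without infinite divisibility, a fixed number of paths does not help. Let $\cS$ be the compact metrizable space of stationary laws on $\{0,1\}^\bbZ$, with the weak topology. A subset of $\cS$ is \emph{residual} if its complement is a countable union of nowhere dense sets.

\begin{theorem}\label{t:binary}
Let $\{r_N\}$ be a nondecreasing sequence of positive integers, and allow $T_N$ to use the first $r_N$ of a sequence of independent paths. Mixing can be detected within the ergodic laws in $\cS$ if and only if $r_N\to\infty$. Moreover, if $\{r_N\}$ is bounded and $T_N\to0$ a.s.\ for every mixing law in $\cS$, then $T_N\to0$ a.s.\ for a residual set of laws, all of them ergodic and rigid.
\end{theorem}

The next result shows that Definition \ref{d:detect} is met by other asymptotic properties.

\begin{proposition}\label{p:hierarchy}
Within the ergodic laws in $\cS$, each of the following can be detected from a single path: weak mixing, the Kolmogorov property (trivial tail $\sigma$-algebra), and the Bernoulli property (isomorphism with an i.i.d.\ process).
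\end{proposition}

\subsection{Discussion: consequences for physical modeling}

The criterion $E(n)\to0$ is attractive because it assumes almost nothing beyond infinite divisibility. Theorem \ref{t:main} shows that this generality is lost when one passes from the ensemble to a single growing record. Suppose a protocol raises alarms infinitely often, with positive probability, for every rigid ergodic ID process. Then it raises false alarms infinitely often, with positive probability, for some mixing ID process. Changing the lag window, normalizing or resampling does not help, since the theorem covers all randomized statistics. In particular, no rule for letting $n$ grow with $N$ turns \eqref{e:iterated} into an almost sure criterion valid over the ID class. By Corollary \ref{c:fbm}, knowing the diffusion exponent does not help either.

There are two ways around the obstruction. One is to restrict the model, as \cite{zd} does by assuming Gaussianity and a rate of decay. The other is to observe independent paths, as in Theorems \ref{t:seven} and \ref{t:binary}.

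The counterexample in Theorem \ref{t:main} depends on the statistic and is obtained by a category argument. The hypothesis concerns all mixing Poisson superpositions, however slowly they mix. The proof also uses closure under sums of a Poisson number of independent copies. The Gaussian and stable classes lack this closure property, and the theorem makes no assertion about detection within them.

\section{Conclusion and open problems}\label{s:conclusion}

One infinite path determines whether an ergodic ID process is mixing. We have shown that this information cannot be extracted, over the whole class, by a single almost sure limit. Three questions remain.
\begin{itemize}
\item[$(i)$] The least number of paths needed for Poisson superpositions lies between two and seven. Is it two?
\item[$(ii)$] Does a fixed number of paths suffice for all ergodic real-valued ID processes? Our proof of Theorem \ref{t:seven} uses the positivity of the summands.
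\item[$(iii)$] For $0<\beta<2$, can mixing be detected from one path within the ergodic symmetric $\beta$-stable processes?
\end{itemize}

\appendix

\section{Auxiliary results}\label{s:aux}

The first lemma is a simple case of known criteria \cite{maruyama,rz96,rz97}.

\begin{lemma}\label{l:ergodic}
Let $Q\in\cQ$. The law $\bbP_Q$ is mixing if and only if $a_Q(n)\to0$, and it is ergodic if $\inf_MA_M(Q)=0$. Moreover, $\bbP_Q(Y_n\ne Y_0)\le Q(x_n\ne x_0)$.
\end{lemma}

\begin{proof}
Let $A,B$ depend on $Y_0,\dots,Y_{M-1}$. The points of $\Pi$ that are nonzero somewhere in each of the windows $[0,M)$ and $[n,n+M)$ have total intensity at most $\sum_{|j|<M}a_Q(n+j)$. Replacing these points by an independent copy when computing the second window makes the two windows independent. Hence
$$
|\bbP_Q(A\cap S^{-n}B)-\bbP_Q(A)\bbP_Q(B)|\le2\sum_{|j|<M}a_Q(n+j).
$$
So $a_Q(n)\to0$ implies mixing, and $A_M(Q)\to0$ implies ergodicity. Conversely, mixing forces $a_Q(n)\to0$ because
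\begin{equation}\label{e:void}
\bbP_Q(Y_0=0)=e^{-a_Q(0)},\qquad\bbP_Q(Y_0=Y_n=0)=e^{-2a_Q(0)+a_Q(n)} .
\end{equation}
The sequence $a_Q$ is nonnegative and positive definite. If $\sigma$ is its spectral measure, then $A_M(Q)\to\sigma\{0\}$, and $\sigma\{0\}\le M^{-2}\sum_{0\le j,k<M}a_Q(j-k)\le2A_M(Q)$ for every $M$. Thus $\inf_MA_M(Q)=0$ implies $A_M(Q)\to0$. Finally, $Y_n\ne Y_0$ requires a point of $\Pi$ with $x_n\ne x_0$.
\end{proof}

We use two operations on L\'evy measures. The first is \emph{periodization}. Fix integers $p,h\ge1$. For $x\in\bbN_0^\bbZ$ and $j\in\bbZ$, define $x^{(j)}$ by $x^{(j)}_{j+t}=x_{t\bmod p}$ for $0\le t<ph$, with all other coordinates zero. Thus $x^{(j)}$ consists of $h$ consecutive copies of the word $x_0\cdots x_{p-1}$. For sets $B$ of nonzero sequences, put
$$
Q^{p,h}(B)=\frac1{ph}\sum_{j\in\bbZ}Q\{x:\ x^{(j)}\in B\}.
$$

\begin{lemma}\label{l:period}
Let $Q\in\cQ$. Then $Q^{p,h}\in\cQ$, and the following hold.
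\begin{itemize}
\item[$(i)$] $(Q^{p,h})_1=Q_1$ and $\|Q^{p,h}-Q\|_M\le2M^2\|Q\|_1/p$.
\item[$(ii)$] $a_{Q^{p,h}}(n)=0$ for $n\ge ph$. Also $a_{Q^{p,1}}(n)=(1-n/p)_+\,a_Q(n)$ for $n\ge0$, and $a_{Q^{p,2}}(p)=a_Q(0)/2$.
\item[$(iii)$] If $a_Q(n)=0$ for all $n\ge M$, then $a_{Q^{p,h}}(n)=0$ unless $p$ divides $n+j$ for some $|j|<M$.
\item[$(iv)$] If $p$ divides $n\ge0$, then $Q^{p,h}(x_n\ne x_0)\le2n\,a_Q(0)/(ph)$.
\end{itemize}
\end{lemma}

\begin{proof}
Shift invariance and the equality of the one-dimensional marginals follow from the definition. The window $[0,M)$ lies inside one copy of the word for $h(p-M+1)_+$ values of $j$. Hence $(Q^{p,h})_M=(1-u)Q_M+G$, where $u=\min\{1,(M-1)/p\}$ and $G\ge0$. On the positive integers, each one-dimensional marginal of $G$ equals $uQ_1$. So both $G$ and $uQ_M$ have weighted mass at most $uM\|Q\|_1$, which gives $(i)$.

Parts $(ii)$ and $(iii)$ follow from
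$$
a_{Q^{p,h}}(n)=\frac1{ph}\sum_{t=0}^{ph-n-1}a_Q\big(((t+n)\bmod p)-(t\bmod p)\big),
$$
in which each argument of $a_Q$ is congruent to $n$ modulo $p$. In $(iv)$, $x^{(j)}_n\ne x^{(j)}_0$ is possible only if exactly one of $0,n$ lies in $[j,j+ph)$. There are at most $2n$ such $j$, and each contributes at most $a_Q(0)$.
\end{proof}

The second operation is \emph{compounding}. For $R\in\cQ$, let $R^\circ$ be the restriction of the probability law $\bbP_R$ to the nonzero sequences. We regard it as a new L\'evy measure.

\begin{lemma}\label{l:compound}
Let $R,R^{(1)},\dots,R^{(m)}\in\cQ$. Then $R^\circ\in\cQ$, and the following hold.
\begin{itemize}
\item[$(i)$] If $\|R\|_M\le1/2$, then $\|R^\circ-R\|_M\le4\|R\|_M^2$.
\item[$(ii)$] $a_{R^\circ}(n)\le a_R(n)+a_R(0)^2$.
\item[$(iii)$] If $\theta_1,\dots,\theta_m$ are independent Poisson variables with mean $\kappa$, then
$$
\bbP_{\kappa\sum_i(R^{(i)})^\circ}=\bbE_\theta\,\bbP_{\sum_i\theta_iR^{(i)}} .
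$$
\end{itemize}
\end{lemma}

\begin{proof}
We have $R^\circ\in\cQ$ because $\bbP_R$ is stationary and $\bbE_Re^{Y_0}<\infty$. The weight $e^{\max_iw_i}$ is submultiplicative, so the weighted $\ell^1$ space on $\bbN_0^M$ is a Banach algebra under convolution. In this algebra, the law of $(Y_0,\dots,Y_{M-1})$ under $\bbP_R$ is
\begin{equation}\label{e:exp}
\exp(u),\qquad u=R_M-R_M(\bbN_0^M\setminus\{0\})\,\delta_0,\qquad\|u\|\le2\|R\|_M .
\end{equation}
Part $(i)$ follows from $\|\exp(u)-\delta_0-u\|\le\|u\|^2$ for $\|u\|\le1$.

If $Y_0\ne0$ and $Y_n\ne0$, then either one point of $\Pi$ is nonzero at both times, or two distinct points are nonzero at times $0$ and $n$ respectively. The expected numbers of such points and pairs are $a_R(n)$ and $a_R(0)^2$. This gives $(ii)$.

For $(iii)$, the sum of a Poisson process with intensity $\kappa R^\circ$ is distributed as the sum of a Poisson$(\kappa)$ number of independent processes with law $\bbP_R$. Given that this number is $\theta$, the sum has law $\bbP_{\theta R}$.
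\end{proof}

\begin{lemma}\label{l:topology}
\begin{itemize}
\item[$(i)$] The spaces $(\cQ,\rho)$ and $(\cM,d)$ are complete, and the measures of finite range are dense in each.
\item[$(ii)$] If $Q$ has finite range, then any neighborhood of $Q$ in $\cM$ contains the open set
$$
V(Q,M,\delta)=\Big\{R\in\cM:\ \|R-Q\|_M<\delta,\ \sup_{n\ge M}a_R(n)<\delta\Big\}
$$
for all large $M$ and small $\delta>0$.
\item[$(iii)$] If $\psi$ is admissible, then $Q\mapsto\bbE_Q\psi(Y)$ is lower semicontinuous on $(\cQ,\rho)$, and hence on $(\cM,d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Along a $\rho$-Cauchy sequence, the window measures converge in the weighted $\ell^1$ norms. The limits are consistent. By Kolmogorov's theorem they define a finite measure on each set $\{x_t\ne0\}$. These measures agree on overlaps and combine into a shift-invariant limit in $\cQ$. Each $a_Q(n)$ is $\rho$-continuous, and a uniform limit of null sequences is a null sequence, so $\cM$ is complete too. By Lemma \ref{l:period}, $Q^{p,1}$ has finite range and $\rho(Q^{p,1},Q)\to0$ as $p\to\infty$. If $Q\in\cM$, then also $\sup_n\min\{1,n/p\}\,a_Q(n)\to0$. This proves $(i)$.

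If $a_Q(n)=0$ for $n\ge M$, then $d(R,Q)\le2\delta+2^{-M}$ on $V(Q,M,\delta)$, which gives $(ii)$. By \eqref{e:exp}, expectations of local functions are $\rho$-continuous. Monotone convergence gives $(iii)$.
\end{proof}

The proof of Theorem \ref{t:seven} uses the following case of the variational inequality for ergodic averages.

\begin{theorem}[Jones, Kaufman, Rosenblatt and Wierdl \cite{jkrw}]\label{t:variation}
For each $\gamma>2$ there is $C_\gamma<\infty$ such that the averages $\overline Y_N=N^{-1}\sum_{k=0}^{N-1}Y_k$ of any stationary sequence satisfy
$$
\bbE\sup_{N_1<N_2<\cdots}\sum_j|\overline Y_{N_{j+1}}-\overline Y_{N_j}|^\gamma\le C_\gamma\,\bbE|Y_0|^\gamma .
$$
\end{theorem}

\section{Proofs}\label{s:proofs}

In this appendix, subscripts on L\'evy measures are labels and no longer denote window measures.

\medskip
\noindent{\sc Proof of Proposition \ref{p:split}}: Let $V\subseteq\cM^k$ witness the hypothesis. By Lemma \ref{l:topology}, it contains a tuple $(Q_1,\dots,Q_k)$ of measures of finite range. Put $Q=\sum_lQ_l$ and $b=1+\|Q\|_1$. Choose $M$ and $\delta\in(0,1)$ such that $a_Q(n)=0$ for $n\ge M$ and
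\begin{equation}\label{e:nbhd}
\prod_{l=1}^kV(Q_l,M,\delta)\subseteq V,\qquad\{R\in\cQ:\ \|R-Q\|_M<\delta\}\subseteq U .
\end{equation}

\emph{Step 1: parameters.} Fix an integer $\lambda\ge2$ so large that
\begin{equation}\label{e:lambda}
k\lambda^{-1/3}<\eta,\qquad4M^2b^2/\lambda<\delta/2,\qquad kMb\,\lambda^{-1/3}<\delta/2,
\end{equation}
and put $J=2k\lambda$. Let $z>1/\eta$ be a large integer, to be fixed in Step 2. Let $\cP$ be the set of primes in $[z,2z]$, and put $L=|\cP|$ and $h=(2z)^J$. By the prime number theorem, $L\to\infty$ as $z\to\infty$.

Let $\theta=(\theta_{l,p})_{l\le k,\,p\in\cP}$ be an array of independent Poisson variables with mean $\lambda/L$. Its row sums $K_l=\sum_p\theta_{l,p}$ are Poisson with mean $\lambda$. Let $\Theta$ be the finite set of arrays with $|K_l-\lambda|\le\lambda^{2/3}$ for all $l$. By Chebyshev's inequality and \eqref{e:lambda},
\begin{equation}\label{e:Theta}
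\bbP(\theta\in\Theta)>1-\eta .
\end{equation}
For $\theta\in\Theta$, let $n_\theta$ be the product of the primes $p$ such that $\theta_{l,p}>0$ for some $l$. Since $1\le K_l\le2\lambda$, we have $z\le n_\theta\le h$.

\emph{Step 2: an open set of arrays of L\'evy measures.} For $\mathbf R=(R_{l,p})\in\cM^{kL}$, write $R_\theta=\sum_{l,p}\theta_{l,p}R_{l,p}$. Let $W$ be the set of $\mathbf R$ such that, for all $l\le k$ and $\theta\in\Theta$,
\begin{gather}
\max_p\|R_{l,p}\|_M<\frac12,\qquad\Big\|\frac\lambda L\sum_pR_{l,p}-Q_l\Big\|_M+\frac{4\lambda}L\sum_p\|R_{l,p}\|_M^2<\delta,\label{e:W1}\\
\sup_{n\ge M}\frac\lambda L\sum_p\big(a_{R_{l,p}}(n)+a_{R_{l,p}}(0)^2\big)<\delta,\label{e:W2}\\
\|R_\theta-Q\|_M<\delta,\qquad R_\theta(x_{n_\theta}\ne x_0)<\eta .\label{e:W3}
\end{gather}
These are finitely many strict inequalities for $d$-continuous functions, so $W$ is open. We claim that, for large $z$, it contains the array $R_{l,p}=\lambda^{-1}Q_l^{p,h}$.

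By Lemma \ref{l:period}$(i)$, $\|R_{l,p}\|_M\le Mb/\lambda<1/2$. The second expression in \eqref{e:W1} is at most
$$
2M^2b/z+4M^2b^2/\lambda .
$$

Next, let $n\ge M$. By Lemma \ref{l:period}$(ii)$ and $(iii)$, $a_{R_{l,p}}(n)$ vanishes unless $n<2zh$ and $p$ divides $n+j$ for some $|j|<M$. For large $z$, these integers satisfy
$$
1\le n+j<(2z)^{J+1}+M<z^{J+2},
$$
so each has at most $J+1$ divisors in $\cP$. Thus at most $2M(J+1)$ primes contribute at lag $n$, and each has $a_{R_{l,p}}(n)\le b/\lambda$. The left side of \eqref{e:W2} is therefore at most
$$
2M(J+1)b/L+b^2/\lambda .
$$

Finally, let $\theta\in\Theta$. Lemma \ref{l:period}$(i)$ and $(iv)$, together with $n_\theta\le h$, give
\begin{gather*}
\|R_\theta-Q\|_M\le\sum_l\Big(\frac{K_l}\lambda\cdot\frac{2M^2b}z+\Big|\frac{K_l}\lambda-1\Big|Mb\Big)\le\frac{4kM^2b}z+kMb\,\lambda^{-1/3},\\
R_\theta(x_{n_\theta}\ne x_0)\le\sum_l\frac{K_l}\lambda\cdot\frac{2b}z\le\frac{4kb}z .
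\end{gather*}
In view of \eqref{e:lambda}, all the required inequalities hold once $z$ is large. Fix such a $z$. Then $W\ne\emptyset$. By \eqref{e:nbhd}, \eqref{e:W3} and $n_\theta>1/\eta$,
\begin{equation}\label{e:inU}
R_\theta\in U\cap\cR_\eta\qquad\text{for all }\mathbf R\in W,\ \theta\in\Theta .
\end{equation}

\emph{Step 3: averaging.} Let $\mathbf R\in W$ be arbitrary, and put $C_l=\frac\lambda L\sum_pR_{l,p}^\circ\in\cQ$. By Lemma \ref{l:compound}$(i)$ and $(ii)$, conditions \eqref{e:W1} and \eqref{e:W2} imply
$$
\|C_l-Q_l\|_M<\delta,\qquad\sup_{n\ge M}a_{C_l}(n)<\delta .
$$
The measure $C_l$ need not belong to $\cM$. By Lemma \ref{l:period}, however, $C_l^{D,1}$ has finite range, satisfies $a_{C_l^{D,1}}\le a_{C_l}$, and converges to $C_l$ in $\rho$ as $D\to\infty$. So $(C_1^{D,1},\dots,C_k^{D,1})\in V$ for large $D$, by \eqref{e:nbhd}. Lemma \ref{l:compound}$(iii)$ and lower semicontinuity now yield
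$$
\bbE_\theta\,\Psi(R_\theta)=\Psi\Big(\sum_lC_l\Big)\le\liminf_{D\to\infty}\Psi\Big(\sum_lC_l^{D,1}\Big)\le s .
$$
Since $\Psi\ge0$, it follows from \eqref{e:Theta} that $\Psi(R_\theta)\le s/(1-\eta)$ for some $\theta\in\Theta$.

\emph{Step 4: selection.} The sets $\{\mathbf R\in W:\Psi(R_\theta)\le s/(1-\eta)\}$, $\theta\in\Theta$, are closed in $W$ and finite in number. By Step 3 they cover $W$. Hence one of them contains a nonempty open set $W'$. For the corresponding $\theta$, let $V'$ be the image of $W'$ under
$$
\mathbf R\longmapsto(\theta_{l,p}R_{l,p})_{(l,p):\,\theta_{l,p}>0}.
$$
This map is a coordinate projection followed by a homeomorphism, so $V'$ is a nonempty open subset of a power of $\cM$. The sum of the image tuple is $R_\theta$. By \eqref{e:inU}, the set $V'$ witnesses the conclusion. $\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{t:main}}: We begin with $(i)$. Put $\Phi_m(Q)=\bbE_Q\varphi_m(Y)$, with $\varphi_m$ as in \eqref{e:phi}. By hypothesis and dominated convergence, $\Phi_m(Q)\downarrow0$ for every $Q\in\cM$. Let $U_0\subseteq\cQ$ be any nonempty open set. After shrinking it, we may assume $0\notin U_0$.

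We construct open sets $U_g$, integers $m_g$ and numbers $s_g<1$, for $g\ge1$, such that
\begin{itemize}
\item[(a)] $\overline{U_g}\subseteq U_{g-1}$, and $U_g$ has $\rho$-diameter at most $1/g$;
\item[(b)] $\Psi_g:=\Phi_{m_1}+\dots+\Phi_{m_g}\le s_g$ robustly in $U_g$;
\item[(c)] $U_g\subseteq\cR_{1/g}$, and $\inf_MA_M(Q)<1/g$ for all $Q\in U_g$.
\end{itemize}
Property (b) holds for $g=0$ with $\Psi_0=0$, $s_0=0$, $k=1$ and $V=U_0\cap\cM$. This set is nonempty by Lemma \ref{l:topology}$(i)$.

Suppose $V\subseteq\cM^k$ witnesses (b) at stage $g-1$, and let $\varepsilon=(1-s_{g-1})/2$. The relatively closed sets
$$
\{(Q_1,\dots,Q_k)\in V:\ \Phi_m(Q_1+\dots+Q_k)\le\varepsilon\},\qquad m\ge1,
$$
cover $V$. Since $\cM^k$ is complete, Baire's theorem shows that one of them has nonempty interior. Call its index $m_g$. Then $\Psi_g\le s_{g-1}+\varepsilon<1$ robustly in $U_{g-1}$.

Choose $\eta<1/g$ so small that $s_g:=(s_{g-1}+\varepsilon)/(1-\eta)<1$. By Proposition \ref{p:split}, $\Psi_g\le s_g$ robustly in $U_{g-1}\cap\cR_\eta$, with some witness $V'$. Let $R$ be the sum of a tuple in $V'$. As $R\in\cM$, we have $A_M(R)<1/g$ for some $M$. A small enough open $\rho$-ball $U_g$ around $R$ satisfies (a) and (c). The tuples in $V'$ whose sum lies in $U_g$ form a nonempty open set, which gives (b). This completes the construction.

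By (a) and completeness, $\bigcap_gU_g$ consists of one point $Q^*$, and $Q^*\ne0$. By (c) and Lemma \ref{l:ergodic}, $\bbP_{Q^*}$ is ergodic and rigid. By (b), each $U_j$ contains a point $Q^{(j)}$ with $\Psi_g(Q^{(j)})\le\Psi_j(Q^{(j)})<1$ for all $g\le j$. These points converge to $Q^*$, so lower semicontinuity gives $\Psi_g(Q^*)\le1$ for every $g$. Therefore $\sum_g\Phi_{m_g}(Q^*)\le1$, and
$$
\bbE_{Q^*}\limsup_N\min\{1,|T_N|\}\le\inf_g\Phi_{m_g}(Q^*)=0 .
$$
Thus $T_N\to0$ $\bbP_{Q^*}$-a.s. Since $Q^*\in U_0$, this proves $(i)$.

We turn to $(ii)$. The sets $B_j=\{Q\in\cM:\bbP_Q(\limsup_N|T_N|>1/j)>1/2\}$ cover $\cM$. By Baire's theorem and Lemma \ref{l:topology}, some $B_j$ is $d$-dense in a set $V=V(Q,M,\delta)$, where $Q\ne0$, $a_Q(n)=0$ for $n\ge M$, and $\delta<q/2$ with $q=a_Q(0)$. Every $R\in V$ satisfies $q/2<a_R(0)<2q$. Let $F$ be the closure of $V$ in $(\cQ,\rho)$, and put $t=\delta/(4q)$. For each $g\ge1$, the sets
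\begin{gather*}
\Big\{R\in F:\ \bbP_R\Big(\sup_{N\ge g}|T_N|>1/j\Big)>1/2\Big\},\qquad\Big\{R\in F:\ \inf_mA_m(R)<1/g\Big\},\\
\{R\in F:\ a_R(n)>tq/4\text{ for some }n>g\}
\end{gather*}
are open in $F$. The first two contain $B_j\cap V$, so they are dense in $F$.

For the third, let $R\in V$ have finite range and put $R_p=(1-t)R+tR^{p,2}$. Then $\rho(R_p,R)\to0$ as $p\to\infty$. At all lags beyond the range of $R$ we have $a_{R_p}(n)\le t\,a_R(0)<\delta/2$. Hence $R_p\in V$ for large $p$. Also $a_{R_p}(p)\ge t\,a_R(0)/2>tq/4$. So the third set is dense as well.

By Baire's theorem, some $R\in F$ lies in all these sets for all $g$. By Lemma \ref{l:ergodic}, $\bbP_R$ is ergodic and not mixing, and it satisfies $\bbP_R(\limsup_N|T_N|\ge1/j)\ge1/2$. $\Box$

\medskip
\noindent{\sc Proof of Corollary \ref{c:fbm}}: Stationarity, symmetry and the finiteness of moments are clear. Conditional variances add, so the sum of $m$ independent noise sequences built from $Q/m$ has the law of the noise built from $Q$. Hence $X$ is ID.

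The pair formed by $\xi$ and the increments of $B_H$ is mixing and independent of $Y$. Its product with $Y$ is therefore ergodic, and it is mixing if $Y$ is. The same holds for the factor $X$.

A statistic of $X_0,\dots,X_N$ is a statistic of $Y_0,\dots,Y_{N+1}$ with randomization $\omega=(B_H,\xi)$. By Theorem \ref{t:main}$(i)$, it tends to zero a.s.\ for some ergodic rigid $Y$. Let $\gamma_H$ be the autocovariance of the increments of $B_H$, and put $Z_n=e^{-(Y_n+Y_{n+1})/2}$. For $n\ge2$, the function $E(n)$ of the process $X$ equals
$$
e^{-1+\gamma_H(n)}\,\bbE[Z_0Z_n]-e^{-1}(\bbE Z_0)^2 .
$$
Along the rigidity sequence this tends to $e^{-1}\Var Z_0>0$. So $X$ is not mixing. $\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{t:seven}}: Denote the paths by $Y^0,\dots,Y^6$. For any sequence $x$, write $\overline x_N=N^{-1}\sum_{k=0}^{N-1}x_k$. Define
$$
\tau_n=\min\Big\{N\ge n:\ \max_{1\le j,j'\le6}|\overline Y^j_N-\overline Y^{j'}_N|\le2^{-n}\Big\}.
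$$
These times are nondecreasing, independent of $Y^0$, and a.s.\ finite by ergodicity. Put
$$
F_n=\frac1{\tau_n}\sum_{k=0}^{\tau_n-1}1\{Y^0_k=Y^0_{k+n}=0\},\qquad G_n=\frac1{\tau_n}\sum_{k=0}^{\tau_n-1}1\{Y^0_k=0\}.
$$
Set $T_N=(F_n-G_n^2)_+$ if $N=\tau_n+n$ for some $n$, and $T_N=0$ otherwise. Write $q=a_Q(0)$. By the ergodic theorem, $G_n\to e^{-q}$ a.s., and
$$
v_N:=\int\overline x_N^2\,dQ=\Var\overline Y_N\longrightarrow0 .
$$

For sets $B,B'$ of finite $Q$-measure, the covariance of the indicators that $\Pi$ misses $B$ and $B'$ is $e^{-Q(B\cup B')}(1-e^{-Q(B\cap B')})\le Q(B\cap B')$. Consequently,
\begin{equation}\label{e:var}
\Var\Big(\frac1N\sum_{k=0}^{N-1}1\{\Pi\text{ misses }B_k\}\Big)\le\int\Big(\frac1N\sum_{k=0}^{N-1}1_{B_k}\Big)^2dQ .
\end{equation}

\emph{Step 1: the nonmixing case.} Apply \eqref{e:var} with $B_k=\{x_k\ne0\}\cup\{x_{k+n}\ne0\}$. Given $\tau_n$, the variable $F_n$ has mean $e^{-2q+a_Q(n)}$ and variance at most $4v_{\tau_n}$. So $F_n-e^{-2q+a_Q(n)}\to0$ in probability. If $a_Q(n)\not\to0$, passing to a subsequence shows that $\limsup_NT_N>0$ a.s.

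\emph{Step 2: six paths rarely agree by accident.} For $i\ge1$, put
$$
K_N(i)=Q(2^{-i}<\overline x_N\le2^{1-i}),\qquad\mathcal N_i=\{N:\ K_N(i)\ge2^i/i^2\}.
$$
Let $D_i$ be the event that $\overline Y^1_N,\dots,\overline Y^6_N$ agree to within $2^{-i}$ for some $N\in\mathcal N_i$. We show that $\sum_i\bbP(D_i)<\infty$.

Fix $i$, let $\varepsilon=2^{-i}$, and let $N\in\mathcal N_i$. The variable $\overline Y_N$ is the sum of a Poisson$(K_N(i))$ number of i.i.d.\ terms larger than $\varepsilon$ and an independent remainder. Condition on the remainder and on an infinite supply of the i.i.d.\ terms. At most $11$ values of the Poisson count then put $\overline Y_N$ in a given interval of length $10\varepsilon$. Each value has probability at most $K_N(i)^{-1/2}$. Hence
\begin{equation}\label{e:anti}
\sup_u\bbP(|\overline Y_N-u|\le5\varepsilon)\le11\,i\,2^{-i/2},\qquad N\in\mathcal N_i .
\end{equation}

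For each of the six paths, define \emph{checkpoints} as follows. The first is $\min\mathcal N_i$. Each later one is the next element of $\mathcal N_i$ at which the sample mean of that path differs by more than $\varepsilon$ from its value at the preceding checkpoint. By Theorem \ref{t:variation} with $\gamma=9/4$, the expected number of checkpoints of a path is at most $C2^{9i/4}$, where $C$ does not depend on $i$.

Suppose the six means agree to within $\varepsilon$ at $N\in\mathcal N_i$. Let $N'\le N$ be the latest checkpoint of any of the six paths, say of path $j$. Each mean changes by at most $2\varepsilon$ between $N'$ and $N$. So at time $N'$, the other five means are within $5\varepsilon$ of $\overline Y^j_{N'}$. Condition on path $j$, take a union bound over its checkpoints, and apply \eqref{e:anti} to the other five paths. Summing over $j$ gives
$$
\bbP(D_i)\le6C\,2^{9i/4}\,(11\,i\,2^{-i/2})^5,
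$$
which is summable.

\emph{Step 3: the mixing case.} Put $b_N(s)=\int\overline x_N1\{\overline x_N>s\}\,dQ$, so that $b_N(s)\le v_N/s$. By Step 2 and the Borel--Cantelli lemma, there is a.s.\ an $i_0$ such that $\tau_n\notin\mathcal N_i$ whenever $i_0\le i\le n$. For $i_0\le i_1\le n$, this gives
$$
b_{\tau_n}(2^{-n})\le b_{\tau_n}(2^{-i_1})+\sum_{i=i_1+1}^n2^{1-i}K_{\tau_n}(i)\le2^{i_1}v_{\tau_n}+\sum_{i>i_1}\frac2{i^2}.
$$
Letting $n\to\infty$ and then $i_1\to\infty$, we obtain $b_{\tau_n}(2^{-n})\to0$ a.s.

Now condition on $Y^1,\dots,Y^6$. Write $N=\tau_n$ and $s=2^{-n}$, and put
$$
B'_k=\{x_k\ne0,\ \overline x_N\le s\}\cup\{x_{k+n}\ne0,\ \overline{(S^nx)}_N\le s\}.
$$
Let $F_n'$ be the proportion of $k\in[0,N)$ for which the Poisson process of $Y^0$ misses $B'_k$. Since $B_k'\subseteq B_k$, we have $F_n\le F'_n$, and
$$
\bbE F'_n\le\bbE F_n+\frac1N\sum_{k=0}^{N-1}Q(B_k\setminus B_k')\le e^{-2q+a_Q(n)}+2b_N(s).
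$$
The function $N^{-1}\sum_k1_{B'_k}$ is bounded by $2s$ and has integral at most $2q$. So \eqref{e:var} gives $\Var F'_n\le4q\,2^{-n}$, and therefore $F'_n-\bbE F'_n\to0$ a.s. If $a_Q(n)\to0$, it follows that $\limsup_nF_n\le e^{-2q}$ a.s. Hence $T_N\to0$ a.s. $\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{t:binary}}: For $\mu\in\cS$, consider two blocks of $k$ consecutive symbols separated by $n$ symbols. Let $\Delta_k(\mu,n)$ be the total variation distance between their joint law and the product of their laws. It is continuous in $\mu$ and nondecreasing in $k$. The law $\mu$ is mixing if and only if $\Delta_k(\mu,n)\to0$ as $n\to\infty$ for each $k$.

Suppose $r_N\to\infty$. Choose $N_1<N_2<\cdots$ with $N_n\ge3n$ and $r_{N_n}\ge n$. For $k\le n$, take the pair of blocks starting at times $0$ and $k+n$ in each of the first $n$ paths, and compute $\widehat\Delta_k(n)$ from the empirical law of these pairs. By Hoeffding's inequality and the Borel--Cantelli lemma, $\widehat\Delta_k(n)-\Delta_k(\mu,n)\to0$ a.s.\ for each $k$. So mixing is detected by $T_{N_n}=\sum_{k\le n}2^{-k}\widehat\Delta_k(n)$, with $T_N=0$ at all other times.

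Now suppose $r_N\le r$ and $T_N\to0$ a.s.\ for all mixing laws. Write $\mu^r$ for the law of $r$ independent paths. We use two operations on $\cS$. For mixtures, the triangle inequality gives
\begin{equation}\label{e:mixture}
\Delta_k((1-p)\mu+p\nu,n)\le\Delta_k(\mu,n)+3p .
\end{equation}
Next, cut each bond of $\bbZ$ independently with probability $\varepsilon$, and fill the resulting intervals with independent samples from $\mu$. Call the law obtained $\mu[\varepsilon]$. Given a cut in the gap between two blocks, the blocks are independent and have their unconditional laws. The probability of a cut inside one of the blocks is at most $2k\varepsilon$. Hence
\begin{equation}\label{e:cut}
\Delta_k(\mu[\varepsilon],n)\le(1-\varepsilon)^n\big(\Delta_k(\mu,n)+4k\varepsilon\big).
\end{equation}
In particular $\mu[\varepsilon]$ is mixing. Also $\mu[\varepsilon]\to\mu$ as $\varepsilon\to0$.

\emph{Claim.} Let $\psi$ be an admissible function of $r$ paths, and suppose $\nu^r(\psi)>c$ for a set of $\nu$ dense in an open set $U\subseteq\cS$. For $g\ge0$ and integers $n_1,\dots,n_g$, put
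$$
\mathcal C=\Big\{\mu\in U\text{ mixing}:\ \sup_{n\ge n_k}\Delta_k(\mu,n)<1/k\text{ for }1\le k\le g\Big\}.
$$
If $\mathcal C\ne\emptyset$, then $s:=\sup_{\mu\in\mathcal C}\mu^r(\psi)\ge c$.

To prove this, suppose $s<c$. Put $\delta=1/(g+1)$ and $p=\delta/8$. Choose $\mu\in\mathcal C$ and a local function $\psi'\le\psi$ with $\mu^r(\psi')>s-p^r(c-s)$. Take $\nu_j\to\mu$ with $\nu_j^r(\psi)>c$, and put $\mu_j=(1-p)\mu+p\nu_j$. Then $\mu_j\to\mu$ and $\mu_j^r\ge p^r\nu_j^r$, so
$$
\liminf_j\mu_j^r(\psi)\ge\liminf_j\big[\mu_j^r(\psi')+p^r\nu_j^r(\psi-\psi')\big]\ge\mu^r(\psi')+p^r(c-s)>s .
$$
Since $\mu$ is mixing, there is $n^*$ with $\Delta_k(\mu,n)\le\delta/2$ for $n\ge n^*$ and $k\le g$. At these lags, \eqref{e:mixture} gives $\Delta_k(\mu_j,n)\le7\delta/8$. At the finitely many smaller lags, $\Delta_k(\mu_j,n)\to\Delta_k(\mu,n)$. So, for large $j$, the law $\mu_j$ lies in $U$, obeys the inequalities defining $\mathcal C$, and has $\mu_j^r(\psi)>s$. By \eqref{e:cut} and lower semicontinuity, the mixing law $\mu_j[\varepsilon]$ has the same three properties for small $\varepsilon$. This contradicts the definition of $s$ and proves the claim.

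For $c>0$, let $B_c$ be the set of laws under which $\limsup_N|T_N|>c$ with probability greater than $c$. Suppose $B_c$ is dense in a nonempty open set $U_0$. The admissible functions $\psi_g=\bbP_\omega(\sup_{N\ge g}|T_N|>c)$ satisfy $\nu^r(\psi_g)>c$ on $B_c$.

We proceed recursively for $g=1,2,\dots$. Apply the claim to $\psi_g$, $U_{g-1}$ and $n_1,\dots,n_{g-1}$. It yields a law $\mu^{(g)}$ in the corresponding set $\mathcal C$ whose $r$-fold product gives $\psi_g$ an integral greater than $c/2$. Choose an open ball $U_g$ around $\mu^{(g)}$, of diameter at most $1/g$ and with closure in $U_{g-1}$, on which $\nu^r(\psi_g)>c/2$. Choose $n_g$ with $\sup_{n\ge n_g}\Delta_g(\mu^{(g)},n)<1/g$. The first set $\mathcal C$ is nonempty because mixing laws are dense, and each later one contains the law just chosen.

The laws $\mu^{(g)}$ converge to some $\mu^*\in\bigcap_gU_g$. By continuity, $\Delta_k(\mu^*,n)\le1/k$ for all $k$ and $n\ge n_k$. By monotonicity in $k$, the law $\mu^*$ is mixing. Yet under $\mu^*$ we have $\limsup_N|T_N|\ge c$ with probability at least $c/2$, a contradiction. So each $B_c$ is nowhere dense, and $T_N\to0$ a.s.\ for all laws outside $\bigcup_jB_{1/j}$.

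Finally, the ergodic laws form a dense $G_\delta$ set in $\cS$ \cite{parthasarathy}. The open sets
$$
\{\mu:\ 0<\mu(Y_0=1)<1,\ \mu(Y_n\ne Y_0)<1/g\text{ for some }n>g\}
$$
contain the nonconstant periodic laws, which are dense. Hence the ergodic rigid laws are residual. Intersecting the two residual sets completes the proof. $\Box$

\medskip
\noindent{\sc Proof of Proposition \ref{p:hierarchy}}: Suppose the real parameters $\vartheta_{g,j}(\mu)$, $g,j\ge1$, have strongly consistent estimators $\widehat\vartheta_{g,j}(N)$. We first show that the property
\begin{equation}\label{e:form}
\text{for every $g$ there is $j$ with }\vartheta_{g,j}(\mu)<0
\end{equation}
can be detected. Enumerate the pairs $(j,m)$ of positive integers. For a given $g$, call a pair \emph{refuted} at time $N$ if $\widehat\vartheta_{g,j}(N')>-1/m$ for some $m\le N'\le N$. Let $i_g(N)$ be the position of the first unrefuted pair. It is nondecreasing in $N$. Almost surely, it is eventually constant if and only if $\vartheta_{g,j}<0$ for some $j$. So \eqref{e:form} is detected by
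$$
T_N=\max\{1/g:\ g\le N,\ i_g(N)\ne i_g(N-1)\},\qquad\max\emptyset=0 .
$$
It remains to put the three properties in the form \eqref{e:form}.

For a cylinder set $A$, let $c_A$ be the autocovariance of its indicator. By Wiener's lemma, weak mixing is equivalent to $\inf_MM^{-2}\sum_{0\le j,k<M}c_A(j-k)^2=0$ for every $A$. This has the form \eqref{e:form}, since cylinder probabilities are consistently estimated by frequencies.

Let $\pi_n$ be the conditional law of $(Y_1,\dots,Y_n)$ given $\{Y_k\}_{k\le0}$. The Kolmogorov property holds if and only if, for each $k$, the expected total variation distance between $\pi_n$ and the unconditional law, both restricted to the last $k$ coordinates, has infimum zero over $n$. The Bernoulli property is equivalent to the very weak Bernoulli condition. This says that the expected $\bar d_n$-distance between $\pi_n$ and the unconditional law has infimum zero over $n$, where $\bar d_n$ is the transportation distance for the normalized Hamming metric (see \cite[Chapter IV]{shields}).

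Each of these expected distances, say $\beta$, is the mean of a function of $\pi_n$ that is $1$-Lipschitz in total variation. Let $\beta_j$ be the same quantity with conditioning on $Y_{1-j},\dots,Y_0$ only. By Pinsker's inequality,
$$
|\beta-\beta_j|\le e_j:=\big|H(Y_1,\dots,Y_n\mid Y_{1-j},\dots,Y_0)-n\,h(\mu)\big|^{1/2},
$$
where $h(\mu)$ is the entropy rate, and $e_j\to0$ as $j\to\infty$. So $\beta<\varepsilon$ if and only if $\beta_j+e_j<\varepsilon$ for some $j$. Now $\beta_j+e_j$ is a continuous function of $h(\mu)$ and finitely many cylinder probabilities. The entropy rate has a strongly consistent estimator over all ergodic binary laws \cite{ow90}. Both properties therefore have the form \eqref{e:form}. $\Box$

\begin{thebibliography}{99}\small

\bibitem{dp} A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Ann.\ Statist.}, 22:106--117, 1994.

\bibitem{gh} Y.~Gutman and M.~Hochman. On processes which cannot be distinguished by finite observation. \emph{Israel J.\ Math.}, 164:265--284, 2008.

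\bibitem{hannan} E.~J. Hannan. The uniform convergence of autocovariances. \emph{Ann.\ Statist.}, 2:803--806, 1974.

\bibitem{jkrw} R.~L. Jones, R.~Kaufman, J.~M. Rosenblatt and M.~Wierdl. Oscillation in ergodic theory. \emph{Ergodic Theory Dynam.\ Systems}, 18:889--935, 1998.

\bibitem{kl} A.~Khaleghi and G.~Lugosi. Inferring the mixing properties of a stationary ergodic process from a single sample-path. \emph{IEEE Trans.\ Inform.\ Theory}, 69:4014--4026, 2023.

\bibitem{loh} I.~Loh. Approximation with ergodic processes and testability. \emph{J.\ Appl.\ Probab.}, 61:1040--1059, 2024.

\bibitem{mw} M.~Magdziarz and A.~Weron. Anomalous diffusion: testing ergodicity breaking in experimental data. \emph{Phys.\ Rev.\ E}, 84:051138, 2011.

\bibitem{maruyama} G.~Maruyama. Infinitely divisible processes. \emph{Theory Probab.\ Appl.}, 15:1--22, 1970.

\bibitem{nobel} A.~B. Nobel. Hypothesis testing for families of ergodic processes. \emph{Bernoulli}, 12:251--269, 2006.

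\bibitem{ow90} D.~Ornstein and B.~Weiss. How sampling reveals a process. \emph{Ann.\ Probab.}, 18:905--930, 1990.

\bibitem{ow07} D.~Ornstein and B.~Weiss. Entropy is the only finitely observable invariant. \emph{J.\ Mod.\ Dyn.}, 1:93--105, 2007.

\bibitem{parthasarathy} K.~R. Parthasarathy. On the category of ergodic measures. \emph{Illinois J.\ Math.}, 5:648--656, 1961.

\bibitem{rz96} J.~Rosi\'nski and T.~\.Zak. Simple conditions for mixing of infinitely divisible processes. \emph{Stochastic Process.\ Appl.}, 61:277--288, 1996.

\bibitem{rz97} J.~Rosi\'nski and T.~\.Zak. The equivalence of ergodicity and weak mixing for infinitely divisible processes. \emph{J.\ Theoret.\ Probab.}, 10:73--86, 1997.

\bibitem{roy} E.~Roy. Ergodic properties of Poissonian ID processes. \emph{Ann.\ Probab.}, 35:551--576, 2007.

\bibitem{ryabko} D.~Ryabko. \emph{Asymptotic Nonparametric Statistical Analysis of Stationary Time Series}. Springer, 2019.

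\bibitem{shields} P.~C. Shields. \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.

\bibitem{tikhonov} S.~V. Tikhonov. A complete metric in the set of mixing transformations. \emph{Sb.\ Math.}, 198:575--596, 2007.

\bibitem{yao} S.~Yao. Independence is not always consistently testable. arXiv:2608.07860, 2026.

\bibitem{zd} K.~Zhang and G.~Didier. Asymptotic theory for the detection of mixing in anomalous diffusion. arXiv:2007.14538, 2020.

\end{thebibliography}

\end{document}
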